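# Transporting individual treatment effects from multiple randomized trials: a sharp threshold for observed data implications beyond the mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally interpretable meta-analysis assumes that conditional average treatment effects are the same in a collection of trials and in a target population. Questions about who benefits or is harmed call for a stronger condition, that individual treatment effects have the same conditional distribution. We ask whether trials that agree on average effects can refute this condition. We show that they cannot when the local variances (Stein kernels) of the outcome distributions are within a factor of 9 of one another. All the trials can then be reproduced exactly by one normal distribution of individual effects, even if their outcomes are skewed or bimodal. The constant 9 is sharp. We obtain the sharp constant for every number of treatments and show that, under a curvature condition, 9 is also the constant for vector outcomes of any dimension. Without such restrictions, a contradiction may be visible only when all trials are compared at once. Last, we show that pooling trials can bound the proportion harmed much more tightly than using them one at a time.

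## Introduction

A meta-analysis can inform decisions in a new population only if something about the treatment is shared between that population and the trials. Dahabreh et al. [1] assume that the conditional average treatment effect is shared, and leave the outcome distribution otherwise free to vary. They point out that, with several trials, this assumption can be falsified: conditional mean differences have to agree across trials. Later work has developed estimation with multiple trials [2] and formal comparisons of their average effects [3].

Another strand of the literature assumes that the *individual* treatment effect is independent of trial participation given covariates [4–6]. The two assumptions give the same formula for the average effect in the target population. Only the second says anything about how effects are distributed there.

Consider the HALT-C analysis in [1], where peginterferon lowered the mean platelet count. A clinician may want to know in what proportion of patients the drug causes a large fall. Bounds on that proportion can be carried from the trials to a new population if individual effects are exchangeable. Before assuming so, we would like to check it. The arms of different trials may differ in spread, skewness, or number of modes, and it seems that these features should permit a more demanding check than a comparison of means. The difficulty is that individual effects are never observed. To refute the assumption, we must exclude every way of pairing the potential outcomes in every trial.

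In this paper, we identify a nonparametric class of outcome distributions within which no further check exists, and we determine the constant defining that class exactly. We treat two treatments, several treatments, and vector outcomes. We then describe what a joint analysis of the trials can reveal that separate analyses cannot. Proofs are given in eAppendices A through E.

## Causal quantities of interest

We use the setup of [1]. Let $S\in\{1,\ldots,m\}$ index the trials and let $S=0$ denote the target population. In each trial we observe baseline covariates $X$, the assigned treatment $Z\in\{0,\ldots,k-1\}$, and an outcome $Y$. In the target population we observe only $X$.

Let $Y^z$ be the potential outcome under assignment $z$, assumed to have a finite mean. The individual treatment effects are
$$\Delta=(Y^1-Y^0,\ldots,Y^{k-1}-Y^0).$$
We are interested in the distribution of $\Delta$ given $S=0$. With two treatments and larger outcomes preferred, an example is the proportion harmed, $\Pr[\Delta<0\mid S=0]$.

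## Identifiability conditions

We keep the labels of [1], stating randomization for distributions instead of means.

*B1. Consistency:* $Y=Y^Z$ in the trials.

*B2. Randomization:* in each trial, $Z$ is independent of $(Y^0,\ldots,Y^{k-1})$ given $X$.

*B3. Positivity of assignment:* in each trial, every treatment has positive probability given $X$.

*B4. Exchangeability in measure:* $\mathrm E[\Delta\mid X=x,S=s]$ is the same for $s=0,\ldots,m$.

*B5. Positivity of participation:* $\Pr[S=s\mid X=x]>0$ for $s=1,\ldots,m$.

The condition we study strengthens *B4*.

*B4⁺. Exchangeability of individual effects:* the distribution of $\Delta$ given $X=x$ and $S=s$ is the same for $s=0,\ldots,m$.

Conditions involving $x$ are required for almost every $x$ in the target population. We call an observed data law *compatible* with *B4⁺* if it is generated by some law of the potential outcomes satisfying *B1*–*B3*, *B4⁺*, and *B5*.

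Compatibility can be decided separately for each covariate pattern (eAppendix A). We therefore fix $x$ and omit it from the notation; all bounds on outcome distributions below may depend on $x$. Let $F_{sz}$ be the outcome distribution in arm $z$ of trial $s$, and let $\mu_{sz}$ be its mean. Under *B1*–*B5*,
$$\mu_{1z}-\mu_{10}=\cdots=\mu_{mz}-\mu_{m0}\quad\text{for every }z. \tag{1}$$
This is the observed data implication derived in [1]. Our question is when (1) is also sufficient for compatibility with *B4⁺*.

## Observed data implications with two treatments

Let $k=2$ and write $\tau$ for the common mean difference in (1).

### Implications beyond the mean

For a binary outcome, (1) is sufficient: take $Y^z=I(U\le\mu_{sz})$ with $U$ uniform on $(0,1)$. For other outcomes it need not be. If $\sigma_{sz}$ is the standard deviation of $F_{sz}$, then *B4⁺* implies
$$\sigma_-\equiv\max_s|\sigma_{s1}-\sigma_{s0}|\ \le\ \mathrm{SD}(\Delta)\ \le\ \min_s(\sigma_{s1}+\sigma_{s0})\equiv\sigma_+. \tag{2}$$
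When all arms are normal, (1) and $\sigma_-\le\sigma_+$ are sufficient, because we can choose a suitable correlation in each trial. For other shapes, a choice of correlation matches only two moments of $\Delta$, whereas *B4⁺* requires the entire distribution to match.

### Local variance

For a distribution with mean $\mu$ and a continuous positive density $p$ on $\mathbb R$, define
$$v(y)=\frac{1}{p(y)}\int_y^\infty(t-\mu)p(t)\,dt. \tag{3}$$
This positive function is known as the Stein kernel [7, 8]. We call it the *local variance*: its expectation is the variance, and it is constant for a normal distribution.

If $0<\alpha\le-(\log p)''\le\beta$, then $1/\beta\le v\le1/\alpha$. Bounded local variance does not, however, require unimodality. The equal mixture of $N(-1.5,1)$ and $N(1.5,1)$ has two modes and satisfies $1\le v\le6.1$ (eAppendix A).

Let $v_{sz}$ be the local variance of $F_{sz}$. Our main tool says that the necessary condition (2) becomes sufficient when it is imposed on local variances. Specifically, let $D$ be a distribution with mean $\tau$ and local variance $v_D$. Suppose that, for all $y_0$ and $y_1$,
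$$\left|\sqrt{v_{s1}(y_1)}-\sqrt{v_{s0}(y_0)}\right|\ \le\ \sqrt{v_D(y_1-y_0)}\ \le\ \sqrt{v_{s1}(y_1)}+\sqrt{v_{s0}(y_0)}. \tag{4}$$
Then the arms of trial $s$ can be paired so that $\Delta$ has exactly the distribution $D$ (Proposition 2).

### A sharp threshold

Suppose that, for some $a>0$,
$$a^2\le v_{sz}(y)\le9a^2\quad\text{for all }s,z,y. \tag{5}$$
**Under (5), for any number of trials, the observed data law is compatible with *B4⁺* if and only if (1) holds.** The common distribution of individual effects can be taken to be $N(\tau,4a^2)$.

The constant cannot be increased. Take two trials with centered normal arms and standard deviations $(a,a)$ and $(a,b)$. They satisfy (1), but violate (2) whenever $b^2>9a^2$.

As an illustration, suppose both arms of one trial are standard normal. In a second trial, the control arm is standard normal and the treated arm is the bimodal mixture above. The first trial suggests an inert treatment, and the second suggests two types of responders. Nevertheless, both are reproduced exactly with $\Delta\sim N(0,4)$.

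The result has two practical consequences. First, a valid test of *B4⁺* cannot reject more often than its level at any law satisfying (1) and (5), whatever the sample size. Second, suppose all local variances lie in $[a^2,b^2]$ with $b\le3a$. Then every $N(\tau,\sigma^2)$ with $\sigma>0$ and $b-a\le\sigma\le2a$ remains possible. Adding trials from this class will never exclude any of the corresponding proportions harmed, $\Phi(-\tau/\sigma)$, where $\Phi$ is the standard normal distribution function.

## Observed data implications with several treatments or outcomes

### Several treatments

With $k$ treatments, *B4⁺* concerns the joint distribution of all individual contrasts. Define
$$\gamma_k=\min_{t>0}\ \max_{j\in\{0,\ldots,k\}}\left\{(k-1)t+\frac{j(k-j)}{t}-2j\right\},\qquad \kappa_k=1+\frac{2k}{\gamma_k}. \tag{6}$$
**Equation (1) is sufficient for compatibility in every collection of trials with local variances in $[a^2,\kappa a^2]$ if and only if $\kappa\le\kappa_k$** (Proposition 3).

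| Number of treatments, $k$ | 2 | 3 | 4 | 5 | $k\to\infty$ |
|---|---|---|---|---|---|
| Threshold, $\kappa_k$ | 9 | 4 | 3 | 8/3 | $1+\{2+o(1)\}/\sqrt k$ |

Thus, with more arms, smaller differences in spread can refute *B4⁺*. For every $k$, counterexamples above the threshold can be built from normal arms. Allowing arbitrary shapes does not lower the threshold.

### Vector outcomes

Now let $k=2$ and let $Y$ take values in $\mathbb R^d$, as with repeated measurements or multiple endpoints. Suppose each arm has a positive, twice continuously differentiable density $p_{sz}$ with
$$\frac{1}{9a^2}I\ \preceq\ -\nabla^2\log p_{sz}(y)\ \preceq\ \frac1{a^2}I\quad\text{for all }y, \tag{7}$$
where $\preceq$ is the positive semidefinite order. **Under (7), equation (1) is again necessary and sufficient for compatibility, and 9 is the sharp constant in every dimension** (Proposition 4). The vector of individual effects can be taken to be $N(\tau,4a^2I)$, even when the dependence among outcomes differs across arms and trials.

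## Pooling the trials

Equation (1) can be checked two trials at a time. In general, compatibility with *B4⁺* cannot. For every $m\ge3$, there is a collection of $m$ two-arm trials that is incompatible with *B4⁺* although every smaller subcollection is compatible (Proposition 5).

Pooling also matters for identification. Under *B4⁺*, a natural analysis is to compute the sharp single-trial bounds on the proportion harmed [9, 10] and intersect them. This can lose most of the available information. Suppose the arms are normal, $\tau=0$, and $0<\sigma_-\le\sigma_+$. Proposition 6 gives
$$\Phi(-\zeta)\le\Pr[\Delta<0]\le\Phi(\zeta),\qquad \zeta=\sqrt{2\log(\sigma_+/\sigma_-)}. \tag{8}$$
Here one trial shows that the total amount of harm is large, and another shows that it cannot be concentrated in a few individuals.

For example, let the standard deviations be $(1,1)$ in one trial and $(10,11.8)$ in another. The intersected single-trial bounds are approximately $[0.04,0.96]$, whereas (8) gives approximately $[0.32,0.68]$. With $(1,1)$ and $(b,b+2)$, the proportion harmed is identified and equals $1/2$, yet the intersected bounds tend to $[0,1]$ as $b\to\infty$.

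## Discussion

Below the thresholds found here, agreement of average effects exhausts the observed data implications of exchangeable individual effects. Compatibility does not make *B4⁺* true. It means that the step from *B4* to *B4⁺* has to be defended on substantive grounds.

Work on a single trial has described what the two marginal distributions imply about features of the individual effect [9–11]. Wu and Mao [12] use multiple experiments to identify joint distributions by assuming that the distribution of $Y^1$ given $Y^0$ is shared. Condition *B4⁺* instead allows the relation between baseline outcome and effect to differ across trials.

The closest mathematical work concerns *joint mixability*, the existence of random variables with given marginal distributions and a constant sum. Conditions are known for elliptical distributions [13], for monotone densities and symmetric unimodal densities [14], and for sums of uniform variables [15]. These results include the normal case of (2). To our knowledge, the criterion (4), which needs no symmetry, unimodality, or common shape, is new, as are the thresholds.

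Our proofs borrow several ideas. We combine Strassen's separation argument [16] with Stein's equation [7] and a maximum principle. The last step resembles proofs of Gaussian Brunn–Minkowski inequalities, in which triangle conditions also appear [17, 18]. For vector outcomes we use Bass's martingale [19] and Caffarelli's contraction theorem [20]. Related decompositions into dependent normal vectors appear in work on Talagrand's convexity problem [21].

Conditions (5) and (7) require normal-type tails. Condition (4) is more flexible and also covers some distributions with exponential tails (eAppendix B), but it does not cover bounded or ordinal outcomes. The thresholds are guarantees over a class, so a particular collection may exceed them and still be compatible. We have not obtained a complete list of implications for arbitrary outcome distributions, and we do not claim that (8) is sharp when $\sigma_-<\sigma_+$.

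## eAppendix A. Remarks on the model

**Reduction to one covariate pattern.** A *coupling* of several distributions is a joint distribution having them as marginals. Let $X$ take values in a Euclidean space, and assume *B3* and *B5*. The observed data law is compatible with *B4⁺* if and only if, for almost every $x$ in the target population, there are couplings $\pi_s$ of $(F_{s0},\ldots,F_{s,k-1})$, $s=1,\ldots,m$, under which $\Delta$ has the same distribution.

Necessity follows from *B1* and *B2*. For sufficiency, the set of $(x,\pi_1,\ldots,\pi_m)$ meeting these requirements is Borel. Its $x$-sections are closed and tight, hence compact. The couplings can therefore be chosen measurably in $x$ [22, Theorem 18.18]. Given $X=x$ and $S=s$, draw the potential outcomes from $\pi_s$, using $\pi_1$ when $s=0$. At any remaining covariate patterns, use product couplings. Draw $Z$ independently with its observed conditional probabilities, and set $Y=Y^Z$. This reproduces the observed data law and satisfies all the conditions.

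**Curvature and local variance.** The following bound is standard. Let $p=e^{-V}$ with $0<\alpha\le V''\le\beta$. The function $V'(t)-\alpha(t-\mu)$ is nondecreasing and has mean zero, so its integral against $p$ over $(y,\infty)$ is nonnegative. That integral equals $p(y)\{1-\alpha v(y)\}$, so $v\le1/\alpha$. The same argument with $\beta(t-\mu)-V'(t)$ gives $v\ge1/\beta$.

**The bimodal example.** Let $\varphi$ be the standard normal density. For the equal mixture of $N(-r,1)$ and $N(r,1)$, direct integration gives
$$v(y)=1+r\,\frac{\Phi(y+r)-\Phi(y-r)}{\varphi(y-r)+\varphi(y+r)}=1+\frac{r}{2\varphi(r)}\int_{-r}^r\varphi(t)\frac{\cosh(yt)}{\cosh(yr)}\,dt.$$
This is largest at $y=0$, where it is approximately $6.02$ for $r=1.5$.

## eAppendix B. Constructing potential outcomes from local variances

**Proposition 1.** *Let $F_1,\ldots,F_n$ be distributions on $\mathbb R$ with mean zero, continuous positive densities $p_i$, and local variances $v_i$. Let $L$ be a linear subspace of $\mathbb R^n$. Suppose that, for every $y\in L$, there is a positive semidefinite matrix with range in $L$ and diagonal $(v_1(y_1),\ldots,v_n(y_n))$. Then $F_1,\ldots,F_n$ have a coupling supported on $L$.*

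*Proof:* Write $\mathrm E_i$ for expectation under $F_i$. We first show that, for all bounded continuous functions $f_1,\ldots,f_n$,
$$\inf_{y\in L}\sum_i f_i(y_i)\le\sum_i\mathrm E_if_i. \tag{B.1}$$

Fix $\varepsilon>0$, put $g_i(t)=f_i(t)+\varepsilon|t|$, and define
$$u_i(t)=\frac{1}{v_i(t)p_i(t)}\int_{-\infty}^t\{g_i(w)-\mathrm E_ig_i\}p_i(w)\,dw.$$
The denominator is positive and has derivative $-tp_i(t)$. Thus $u_i$ is continuously differentiable and
$$v_i(t)u_i'(t)-tu_i(t)=g_i(t)-\mathrm E_ig_i. \tag{B.2}$$
For $t>0$ we can write
$$u_i(t)=-\varepsilon-\frac{\int_t^\infty\{f_i(w)-\mathrm E_ig_i\}p_i(w)\,dw}{\int_t^\infty wp_i(w)\,dw}.$$
The fraction is $O(1/t)$, so $u_i(t)\to-\varepsilon$ as $t\to\infty$. In the same way, $u_i(t)\to\varepsilon$ as $t\to-\infty$. An antiderivative $U_i$ of $u_i$ therefore tends to $-\infty$ in both directions, and $\sum_iU_i(y_i)$ attains its maximum over $L$ at some point $y^*$.

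The first derivative at $y^*$ in the direction $y^*\in L$ vanishes, so
$$\sum_i y_i^*u_i(y_i^*)=0.$$
The second derivative in any direction $\xi\in L$ is nonpositive, so $\sum_i\xi_i^2u_i'(y_i^*)\le0$. The matrix assumed to exist at $y^*$ is a sum of matrices $\xi\xi^\top$ with $\xi\in L$. Hence
$$\sum_i v_i(y_i^*)u_i'(y_i^*)\le0.$$
Summing (B.2) over $i$, we obtain
$$\sum_if_i(y_i^*)\le\sum_ig_i(y_i^*)\le\sum_i\mathrm E_ig_i.$$
Letting $\varepsilon\downarrow0$ proves (B.1).

Now let $\mathcal C$ be the set of $n$-tuples of marginals of probability measures on $L$. This set is convex. If $(F_1,\ldots,F_n)$ were outside its weak closure, the Hahn–Banach theorem would give bounded continuous functions violating (B.1). So there is a sequence of probability measures on $L$ whose marginals converge weakly to $F_1,\ldots,F_n$. The sequence is tight and $L$ is closed, so any subsequential limit is the required coupling. ∎

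**Proposition 2.** *Let $k=2$ and suppose (1) holds. If $D$ has mean $\tau$ and satisfies (4) for trial $s$, then $F_{s0}$ and $F_{s1}$ have a coupling with $Y^1-Y^0\sim D$. In particular, if all local variances lie in $[a^2,b^2]$, then $D=N(\tau,\sigma^2)$ is attainable in every trial whenever $\sigma>0$ and $b-a\le\sigma\le2a$.*

*Proof:* Center the three distributions. This preserves (4), because the mean of $D$ is $\mu_{s1}-\mu_{s0}$. Let $L=\{(y_0,y_1,y_1-y_0):y_0,y_1\in\mathbb R\}$.

At each point of $L$, the triangle inequalities (4) give vectors $e_0,e_1\in\mathbb R^2$ such that $e_0$, $e_1$, and $e_1-e_0$ have squared lengths $v_{s0}(y_0)$, $v_{s1}(y_1)$, and $v_D(y_1-y_0)$. Their Gram matrix is positive semidefinite and annihilates $(1,-1,1)^\top$, so its range lies in $L$. Proposition 1 applies. The last statement follows because $N(\tau,\sigma^2)$ has constant local variance $\sigma^2$. ∎

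**Remark.** The standard Laplace distribution has local variance $1+|y|$. The function $\sqrt{1+|y|}-1$ is even and subadditive. Consequently, (4) holds with a shifted standard Laplace $D$ whenever every centered arm satisfies $\big|\sqrt{v_{sz}(y)}-\sqrt{1+|y|}\big|\le1/2$ for all $y$.

## eAppendix C. The threshold for several treatments

**Proposition 3.** *Let $k\ge2$ and $a>0$. If all local variances lie in $[a^2,\kappa_ka^2]$, then (1) is necessary and sufficient for compatibility with B4⁺, and $\Delta$ can be taken to be multivariate normal. For every $\kappa>\kappa_k$, there is an incompatible collection of trials with centered normal arms whose variances lie in $\{a^2,\kappa a^2\}$.*

*Proof:* Rescale so that $a=1$.

*Step 1: covariance matrices.* Fix $v\in\mathbb R^k$ and $\sigma>0$. If a random vector has variances $v_z$ and all its pairwise differences have variance $\sigma^2$, its covariance matrix must be
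$$\Sigma(v)=\tfrac12(v\mathbf 1^\top+\mathbf 1v^\top)+\tfrac{\sigma^2}{2}(I-\mathbf 1\mathbf 1^\top).$$
Let $\bar v$ be the average of the $v_z$. For $w=\xi+c\mathbf 1/k$ with $\xi\perp\mathbf 1$,
$$w^\top\Sigma(v)w=\frac{\sigma^2}{2}|\xi|^2+c\,v^\top\xi+c^2\left\{\bar v-\frac{(k-1)\sigma^2}{2k}\right\}. \tag{C.1}$$
The minimum over $\xi$ is $c^2q(v)/(2k\sigma^2)$, where
$$q(v)=2\sigma^2\sum_zv_z-(k-1)\sigma^4-\sum_{z<z'}(v_z-v_{z'})^2.$$
Thus $\Sigma(v)\succeq0$ if and only if $q(v)\ge0$.

The function $q$ is concave. For $u>0$, it is therefore nonnegative on $[1,1+u]^k$ if and only if it is nonnegative at the vertices, that is,
$$2\sigma^2(k+ju)-(k-1)\sigma^4-j(k-j)u^2\ge0,\qquad j=0,\ldots,k.$$
Substituting $\sigma^2=tu$ and dividing by $tu^2$ gives
$$\frac{2k}{u}\ge(k-1)t+\frac{j(k-j)}t-2j,\qquad j=0,\ldots,k.$$
The maximum of the right-hand side over $j$ is positive, continuous in $t$, and diverges as $t\to0$ or $t\to\infty$. So the minimum in (6) is attained and positive. A suitable $\sigma$ exists if and only if $1+u\le\kappa_k$.

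*Step 2: sufficiency.* Choose $\sigma$ so that $\Sigma(v)\succeq0$ throughout $[1,\kappa_k]^k$. Fix a trial and center its arms. Let $c_1,c_2,\ldots$ be nonzero vectors that are dense in $\mathbf 1^\perp$. Define the linear map
$$C_ny=(y,c_1^\top y,\ldots,c_n^\top y),$$
and let $L_n$ be its range.

For $y\in\mathbb R^k$, put $v=(v_{sz}(y_z))_z$. The matrix $C_n\Sigma(v)C_n^\top$ is positive semidefinite with range in $L_n$. Its first $k$ diagonal entries are the $v_{sz}(y_z)$. By (C.1), the others are $\sigma^2|c_i|^2/2$, which do not depend on $y$. Proposition 1 therefore gives a coupling of the arms under which the contrasts with coefficients $c_1,\ldots,c_n$ have distributions $N(0,\sigma^2|c_i|^2/2)$.

The set of couplings is weakly compact, so a subsequential limit has this property for every $i$. By continuity of characteristic functions, it has it for every $c\perp\mathbf 1$. By the Cramér–Wold theorem, the contrasts are then jointly distributed as those of $k$ independent $N(0,\sigma^2/2)$ variables. After restoring the means, (1) shows that the distribution of $\Delta$ is the same in all trials. Necessity of (1) follows by taking expectations.

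*Step 3: sharpness.* Let $\kappa>\kappa_k$. For each $v\in\{1,\kappa\}^k$, take one trial with arms $N(0,v_z)$. Suppose this collection is compatible, and let $d_{zz'}$ be the common variance of $Y^z-Y^{z'}$. For every vertex $v$, the matrix with entries $(v_z+v_{z'}-d_{zz'})/2$ is a covariance matrix.

The set of vertices is invariant under permutations of the treatments. These matrices thus remain positive semidefinite when $d$ is permuted, and hence when $d$ is averaged over all permutations. The average has a constant off-diagonal value $\sigma^2$. This value is positive, because some trials have arms with unequal variances. So $\Sigma(v)\succeq0$ at every vertex, contradicting Step 1. ∎

**Remark.** For $k=2$, the maximum in (6) is $\max(t,t+1/t-2)$, so $\gamma_2=1/2$. For $k=3,4,5$, the term $j=1$ is at least $2k-4$, and the maximum over $j$ equals $2k-4$ at $t=1$. In general, the expression in braces in (6) equals
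$$kt+\frac{k^2}{4t}-k-\frac{(j-k/2+t)^2}{t}.$$
Dropping the last term bounds it above. For $t\le k/2$, choosing $j$ nearest to $k/2-t$ bounds its maximum below; for larger $t$, the maximum is $(k-1)t$ and increases. Hence $\sqrt{k(k^2-1)}-k\le\gamma_k\le k^{3/2}-k$, which gives the last column of the table.

## eAppendix D. Vector outcomes

We use two published results. The first is Caffarelli's theorem [20], in the form stated in [23]. If $e^{-V}$ and $e^{-W}$ are probability densities on $\mathbb R^d$ with $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I\succ0$, then the gradient of a convex function that transports the first to the second (the Brenier map) is $\sqrt{\beta/\alpha}$-Lipschitz. The second is that a stochastic differential equation with bounded coefficients, measurable in time and continuous in the state, has a weak solution [24, Theorem 6.1.7].

**Proposition 4.** *Any two densities on $\mathbb R^d$ that satisfy (7) and have mean difference $\tau$ admit a coupling with $Y^1-Y^0\sim N(\tau,4a^2I)$. Consequently, (1) and (7) imply compatibility with B4⁺. For every $d$, this implication fails if 9 is replaced by a larger constant.*

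*Proof:* Rescale so that $a=1$, and center both distributions.

*Step 1: a matrix inequality.* For symmetric matrices $P,Q$ with eigenvalues in $[0,1]$, define
$$M=I+2(P-Q)+QP-PQ.$$
We claim that
$$MM^\top\preceq I+8P. \tag{D.1}$$
Suppose first that $P$ and $Q$ are orthogonal projections. Put $H=P-Q$ and $J=P+Q-I$. Then $HJ=-JH=PQ-QP$ and $H^2+J^2=I$. Since $M=I+2H-HJ$,
$$MM^\top=I+4H+4H^2+4H^2J+H^2J^2.$$
Using $8P=4(H+J+I)$ and $H^2=I-J^2$, we find
$$I+8P-MM^\top=J^2(J+I)(J+3I).$$
This is positive semidefinite because $J\succeq-I$.

In general, the spectral theorem lets us write $P=\mathrm E\tilde P$ and $Q=\mathrm E\tilde Q$ for independent random orthogonal projections. The corresponding matrix $\tilde M$ has expectation $M$. For every vector $w$,
$$|M^\top w|^2\le\mathrm E|\tilde M^\top w|^2\le w^\top(I+8P)w,$$
which proves (D.1).

Now let $A_0,A_1$ be symmetric with eigenvalues in $[1,3]$. Take $P=(A_1^2-I)/8$ and $Q=(A_0^2-I)/8$. By (D.1), we may define $R=(A_1^2-MM^\top)^{1/2}$. Because $M+M^\top=2I+4(P-Q)$,
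$$MM^\top+R^2=A_1^2,\qquad(M-2I)(M-2I)^\top+R^2=A_0^2. \tag{D.2}$$
Both $M$ and $R$ are bounded continuous functions of $(A_0,A_1)$.

*Step 2: representing each arm.* Let $T_z$ be the Brenier map from $N(0,I)$ to arm $z$. By (7) and Caffarelli's theorem, $T_z$ is 3-Lipschitz. Its inverse, which is the Brenier map in the other direction, is 1-Lipschitz. The Jacobian $\nabla T_z$ is therefore symmetric with eigenvalues in $[1,3]$ almost everywhere.

For $t<1$ and $G\sim N(0,I)$, define
$$A_z(t,w)=\mathrm E\,\nabla T_z(w+\sqrt{1-t}\,G).$$
This matrix is continuous in $(t,w)$ and symmetric, with eigenvalues in $[1,3]$. For any standard Brownian motion $B$, apply Itô's formula to the function $\mathrm E\,T_z(w+\sqrt{1-t}\,G)$ at $w=B_t$, and let $t\uparrow1$. We obtain
$$T_z(B_1)=\int_0^1A_z(t,B_t)\,dB_t. \tag{D.3}$$

*Step 3: pairing the arms.* Take a weak solution, started at zero, of
$$dB^1=A_1^{-1}(M\,dW+R\,dW'),\qquad dB^0=A_0^{-1}\{(M-2I)\,dW+R\,dW'\}.$$
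Here $W,W'$ are independent standard Brownian motions in $\mathbb R^d$, $A_z=A_z(t,B_t^z)$, and $M,R$ are as in Step 1. The coefficients are bounded and continuous in the state.

By (D.2) and Lévy's characterization, each $B^z$ is a standard Brownian motion. So $Y^z=T_z(B_1^z)$ has the distribution of arm $z$. By (D.3),
$$Y^1-Y^0=\int_0^1(A_1\,dB^1-A_0\,dB^0)=2W_1\sim N(0,4I).$$

For sharpness, take two trials with centered normal arms and covariance matrices $(I,I)$ and $(I,b^2I)$, where $b>3$. The first coordinate violates (2). ∎

## eAppendix E. Pooling the trials

**Proposition 5.** *For every $m\ge3$, there are $m$ two-arm trials satisfying (1) such that any $m-1$ of them are compatible with B4⁺, but the whole collection is not.*

*Proof:* In trial $s$, let the outcome be $\sum_{j\ne s}3^jb_j$, where $j$ ranges over $\{1,\ldots,m\}$ and $b_j\in\{0,1\}$. Under control, $(b_j)_{j\neq s}$ is uniform over the vectors with even sum. Under treatment, it is uniform over those with odd sum. Since $m-1\ge2$, each $b_j$ has mean $1/2$ in both arms, so (1) holds with $\tau=0$.

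Fix $j$. In any trial $s\ne j$, replacing $b_j$ by $1-b_j$ couples the two arms and gives $\Delta=\pm3^j$ with equal probabilities. The trials other than $j$ are therefore compatible.

Under any coupling in trial $s$, the effect has the form $\sum_j3^je_j$ with $e\in\{-1,0,1\}^m$, $e_s=0$, and $e\ne0$. Balanced ternary representations are unique. A value possible in every trial would thus have $e_s=0$ for every $s$ and also $e\ne0$. No such value exists. ∎

**Proposition 6.** *Suppose B1–B3, B4⁺, and B5 hold, $k=2$, all arms are normal, $\tau=0$, and $\sigma_->0$. Then (8) holds.*

*Proof:* Center the arms; this leaves $\Delta$ unchanged. Let $h=\Pr[\Delta<0]$. In a trial attaining $\sigma_-$,
$$\mathrm E[-\Delta\,I(\Delta<0)]=\tfrac12\mathrm E|\Delta|\ge\tfrac12\big|\mathrm E|Y^1|-\mathrm E|Y^0|\big|=\sigma_-\varphi(0).$$
In particular, $0<h<1$. The integral of an $N(0,\sigma^2)$ variable over an event of probability $h$ is at most $\sigma\varphi(\Phi^{-1}(h))$. Applying this to $Y^0$ and $-Y^1$ in a trial attaining $\sigma_+$ gives
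$$\mathrm E[-\Delta\,I(\Delta<0)]\le\sigma_+\varphi(\Phi^{-1}(h)).$$
By *B4⁺*, the left-hand sides of the two displays are equal. Hence $\exp\{-\Phi^{-1}(h)^2/2\}\ge\sigma_-/\sigma_+$, which is (8). ∎

**Remark.** The single-trial bounds used for comparison in the main text are $\sup_y\{F_{s1}(y)-F_{s0}(y)\}$ and $1-\sup_y\{F_{s0}(y)-F_{s1}(y)\}$, where $F_{sz}(y)$ denotes the distribution function [9, 10].
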